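\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\OO}}
\newcommand{\regret}{\mathfrak{R}}
\newcommand{\tbeta}{\widetilde{\beta}}
\newcommand{\tp}{\widetilde{p}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\hv}{\widehat{v}}

\title{A short regret analysis for MDPs with side information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
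\maketitle

\begin{abstract}
Abbasi-Yadkori and Neu considered episodic Markov decision processes whose
transitions and rewards are generalized linear functions of a side information
vector. They showed that an optimistic algorithm has regret $\tO(\sqrt{T})$
after $T$ episodes.

We give a short, self-contained proof of their theorem. One explicit
supermartingale shows both that the confidence intervals are valid and that
their expected widths are small. The bound that comes out is smaller than the
original by the square root of the number of state-action pairs.
\end{abstract}

\section{Introduction}

This paper concerns a learner that faces a new finite Markov decision process
(MDP) in every episode, and is first shown a vector of side information on which
that MDP depends. In a clinic, for example, an episode is one patient's course
of treatment and the vector is the patient's record. The learner would like to
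do almost as well as if it knew the best policy for each record.

\citet{AN14} modeled the dependence on side information by generalized linear
models, and bounded the regret of an optimistic algorithm by
$\tO(L|\cS|^2|\cA|(n+m)\sqrt{T})$. Here $\cS$ and $\cA$ are the state and action
spaces, $L$ is the length of an episode, and $n,m$ are the feature dimensions.
Their proof, like the later one of \citet{MT20}, rests on three separate
estimates. A self-normalized concentration inequality shows that the confidence
sets contain the truth. A second martingale inequality replaces the expected
confidence widths by the widths along the observed paths. Finally, the
elliptical potential lemma bounds the sum of the observed widths.

We replace all three by one calculation of a few lines
(Lemma~\ref{lem:main}). The squared normalized noise and the expected squared
widths are both paid for by the growth of the same determinant, so we put them
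in the same exponent, divide by the square of that determinant, and check that
the result is a supermartingale. The rest of the proof consists of a first-order
optimality condition, the Bellman equation and the Cauchy--Schwarz inequality.
We use no result from the literature on bandits or reinforcement learning. The
original paper has two formulas that need correcting and a few tacit hypotheses,
and we point these out where they occur.

\section{Background}

We write $\|v\|$ for the Euclidean norm and $\|v\|_M^2=v^\top Mv$. A loop-free
episodic MDP has a finite action space $\cA$ and a finite state space $\cS$,
partitioned into nonempty layers $\cS_0,\dots,\cS_L$. An episode starts at
$s_0\in\cS_0$ and stops in $\cS_L$. Taking action $a$ in $s\in\cS_l$ gives a
reward with mean $r(s,a)$ and a next state drawn from a distribution
$P(\cdot|s,a)$ on $\cS_{l+1}$. In particular, no state is visited twice in an
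episode. A policy is a map $\pi:\cS\to\cA$, and $W(r,\pi,P)$ denotes its
expected total reward.

We take three textbook facts for granted.
\begin{itemize}
\item \emph{Rank-one updates.} If $M$ is positive definite and
$w=\|f\|_{M^{-1}}$, then
\[
(M+ff^\top)^{-1}=M^{-1}-\frac{M^{-1}ff^\top M^{-1}}{1+w^2},
\qquad \det(M+ff^\top)=(1+w^2)\det M .
\]
\item \emph{Hoeffding's lemma} \citep{Hoe63}. If $y\in[0,1]$ has mean $p$, then
$\E\,e^{\alpha(y-p)}\le e^{\alpha^2/8}$ for all $\alpha\in\real$.
\item \emph{Ville's inequality} \citep{Vil39}. If $(X_t)_{t\ge1}$ is a
nonnegative supermartingale with $X_1=1$, then
$\PP[\sup_tX_t>1/\varepsilon]\le\varepsilon$ for all $\varepsilon>0$.
\end{itemize}

\section{The learning problem}

Side information $x\in D\subset\real^d$ determines an MDP through
\[
P_x(s'|s,a)=\sigma\bigl(\varphi(x)^\top\theta_*(s',s,a)\bigr),
\qquad
r_x(s,a)=\sigma\bigl(\psi(x)^\top\lambda_*(s,a)\bigr),
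\]
for $s\in\cS_l$, $s'\in\cS_{l+1}$ and $l<L$. The learner knows the link function
$\sigma$, the feature maps $\varphi:D\to\real^n$ and $\psi:D\to\real^m$, and
sets $\Theta\subset\real^n$ and $\Lambda\subset\real^m$. It does not know the
parameters $\theta_*(s',s,a)\in\Theta$ and $\lambda_*(s,a)\in\Lambda$.

In episode $t$ the learner is shown a vector $x_t\in D$, which may depend on the
past in any way. It picks a policy $\pi_t$, follows it in the MDP determined by
$x_t$, and sees the states and rewards along its path. Its regret against the
best choice of a policy for each side information vector is
\[
\regret_T=\sum_{t=1}^T(v_t^*-v_t),
\qquad\text{where}\quad
v_t^*=\max_\pi W(r_{x_t},\pi,P_{x_t}),\quad v_t=W(r_{x_t},\pi_t,P_{x_t}).
\]

\section{Algorithm}\label{sec:alg}

\begin{algorithm}[ht]
\textbf{In episode $t=1,2,\dots$:}
\begin{enumerate}
\item Receive $x_t$ and form the interval \eqref{eq:interval} for every entry.
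\item Let $(\hr_t,\pi_t,\hP_t)$ maximize $W(r,\pi,P)$ over all policies $\pi$
and all MDPs $(r,P)$ whose entries lie in their intervals. If there is no such
MDP, let $\pi_t$ be arbitrary.
\item Follow $\pi_t$, and record the path and the rewards.
\end{enumerate}
\caption{The optimistic algorithm of Abbasi-Yadkori and Neu.}
\label{alg:main}
\end{algorithm}

Algorithm~\ref{alg:main} estimates each mean reward and each transition
probability by its own regression. We call these numbers the \emph{entries} of
the MDP, and use the same notation for both kinds:
\begin{center}
\begin{tabular}{c|cccc}
entry $i$ & mean $p_t$ & feature $f_t$ & parameter $\beta_*\in C$ & response $y_t$\\
\hline
$(s,a)$ & $r_{x_t}(s,a)$ & $\psi(x_t)$ & $\lambda_*(s,a)\in\Lambda$ & reward received\\
$(s,a,s')$ & $P_{x_t}(s'|s,a)$ & $\varphi(x_t)$ & $\theta_*(s',s,a)\in\Theta$
& indicator of moving to $s'$
\end{tabular}
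\end{center}
Thus $p_t=\sigma(f_t^\top\beta_*)$. The response is observed when episode $t$
visits $(s,a)$, and $o_t$ is the indicator of this event. We add a superscript
$i$ only when several entries are involved.

The estimate of $\beta_*$ in episode $t$ is any $\tbeta_t\in C$ such that
\begin{equation}\label{eq:estimate}
\sum_{u<t}o_u\bigl(y_u-\sigma(f_u^\top\tbeta_t)\bigr)\,f_u^\top(\tbeta_t-\beta)\ge0
\qquad\text{for all }\beta\in C .
\end{equation}
This is the first-order condition for maximizing the quasi-likelihood
$\sum_{u<t}o_u\int_0^{f_u^\top\beta}(y_u-\sigma(z))\,dz$ over $\beta\in C$.
Under the assumptions below, that function is concave on the compact convex set
$C$, so a solution exists and is found by convex optimization. Put
\[
M_t=I+\sum_{u<t}o_uf_uf_u^\top,\qquad
w_t=\|f_t\|_{M_t^{-1}},\qquad
\tp_t=\sigma(f_t^\top\tbeta_t).
\]
With $\rho_t$ as in Theorem~\ref{thm:main}, the confidence interval for $p_t$ is
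\begin{equation}\label{eq:interval}
[\,\tp_t-\rho_tw_t,\ \tp_t+\rho_tw_t\,]\cap[0,1].
\end{equation}

Two formulas differ from those printed in \citet{AN14}. First, their estimating
equations omit the factor $f_u$, which leaves one scalar equation for a vector
unknown. We restore it as in \citet{FCGS10}, whose estimator they invoke. Any
root in $C$ of the restored equations satisfies \eqref{eq:estimate}, and
\eqref{eq:estimate} also covers the case where there is no such root. Second,
their matrix for $(s,a,s')$ counts only the visits to $(s,a)$ that lead to $s'$,
whereas their proof treats it as counting all visits. We follow their proof, and
cover the printed matrix in Remark~\ref{rem:printed}.

\section{Analysis}

We work under the following assumptions.

\begin{assumption}\label{ass:link}
The function $\sigma:\real\to\real$ is continuously differentiable and
$k_\sigma$-Lipschitz. The sets $\Theta,\Lambda$ are convex, and for some $c>0$
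we have $\dot\sigma(\varphi(x)^\top\theta)\ge c$ and
$\dot\sigma(\psi(x)^\top\lambda)\ge c$ for all $x\in D$, $\theta\in\Theta$ and
$\lambda\in\Lambda$.
\end{assumption}

\begin{assumption}\label{ass:features}
For all $x\in D$, the norms $\|\varphi(x)\|$ and $\|\psi(x)\|$ are at most $F$.
\end{assumption}

\begin{assumption}\label{ass:range}
The rewards and the values of $\sigma$ lie in $[0,1]$.
\end{assumption}

These are the three assumptions of \citet{AN14} in the form in which their proof
uses them. They state the norm bound for $x$ but apply it to the features, and
convexity and bounded rewards enter through their Lemma~1.\footnote{That lemma
fails without convexity. Take $\sigma(z)=(1+\sin z)/2$, $\Lambda=\{0,2\pi\}$ and
features in $\{1,1.1\}$. The derivative condition holds, and the two parameters
give equal means at $1$ but different means at $1.1$. Hence observations at $1$
cannot shrink the interval at $1.1$.} We take $\Theta$ and $\Lambda$ to be
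compact, with diameters at most $B$. Remark~\ref{rem:diameter} shows that this
loses no generality and that $B$ can be removed from the bound.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:link}--\ref{ass:range}, fix $\delta\in(0,1)$ and run
Algorithm~\ref{alg:main} with
\[
\rho_t=k_\sigma\Bigl(\frac{\sqrt{\Gamma_t}}{c}+B\Bigr),
\qquad
\Gamma_t=2(n+m)\log(1+tF^2)+\log\frac{|\cS|^2|\cA|}{\delta}.
\]
However the side information is chosen, with probability at least $1-\delta$ we
have, for all $T$,\footnote{As in the original theorem, $\tO$ suppresses
logarithms and the constants of the model.}
\[
\regret_T\le L\sqrt{2(1+4\rho_T^2)\,\Gamma_T\,|\cS|^3|\cA|\,T}
=\tO\Bigl(L|\cS|^{3/2}|\cA|^{1/2}(n+m)\sqrt{T}\Bigr).
\]
In particular, $\regret_T=\tO\bigl(L|\cS|^2|\cA|(n+m)\sqrt{T}\bigr)$.
\end{theorem}

The proof uses two lemmas about a single entry. Let $\cF_t$ be generated by
everything up to and including the choice of $x_t$ and $\pi_t$. Then $f_t$ and
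$p_t$ are $\cF_t$-measurable and, given $\cF_t$ and $o_t=1$, the response
$y_t\in[0,1]$ has mean $p_t$. Define
\[
Z_t=\sum_{u<t}o_u(y_u-p_u)f_u,\qquad
Q_t=\|Z_t\|_{M_t^{-1}}^2,\qquad
\mu_t=\PP[o_t=1\mid\cF_t],\qquad
h_t=\frac{w_t^2}{1+w_t^2}.
\]

\begin{lemma}\label{lem:main}
The process
\[
X_t=\frac{\exp\bigl(Q_t+\sum_{u<t}\mu_uh_u\bigr)}{(\det M_t)^2}
\]
is a supermartingale with respect to $(\cF_t)$, and $X_1=1$.
\end{lemma}

\begin{proof}
We have $X_1=1$ because $Z_1=0$ and $M_1=I$. Condition on $\cF_t$, and drop the
index $t$ from $\mu,h,w$. If $o_t=0$, then $Q$ and $M$ do not change. If
$o_t=1$, put $\eta=y_t-p_t$ and $q=f_t^\top M_t^{-1}Z_t$. The rank-one formulas
give $\det M_t/\det M_{t+1}=1-h$ and
\begin{equation}\label{eq:step}
Q_{t+1}-Q_t=2\eta q+\eta^2w^2-\frac{(q+\eta w^2)^2}{1+w^2}
=\eta^2h+\frac{2\eta q-q^2}{1+w^2}.
\end{equation}
Here $\eta^2h\le h$. The exponential of the last fraction has mean at most $1$,
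by Hoeffding's lemma with $\alpha=2q/(1+w^2)$, since
$\alpha^2/8\le q^2/(1+w^2)$. Using $e^z(1-z)\le1$ twice, we get
\[
\E\Bigl[\frac{X_{t+1}}{X_t}\Bigm|\cF_t\Bigr]
\le e^{\mu h}\bigl(1-\mu+\mu\,e^{h}(1-h)^2\bigr)
\le e^{\mu h}(1-\mu h)\le1.\qedhere
\]
\end{proof}

The second lemma is deterministic.

\begin{lemma}\label{lem:error}
For all $t$, we have $|\tp_t-p_t|\le k_\sigma\bigl(\sqrt{Q_t}/c+B\bigr)w_t$.
\end{lemma}

\begin{proof}
Let $\Delta=\tbeta_t-\beta_*$. By the mean value theorem, and then by
\eqref{eq:estimate} with $\beta=\beta_*$,
\[
c\sum_{u<t}o_u(f_u^\top\Delta)^2
\le\sum_{u<t}o_u\bigl(\sigma(f_u^\top\tbeta_t)-p_u\bigr)f_u^\top\Delta
\le Z_t^\top\Delta .
\]
Hence
$\|\Delta\|_{M_t}^2\le Z_t^\top\Delta/c+\|\Delta\|^2
\le(\sqrt{Q_t}/c+B)\|\Delta\|_{M_t}$.
The claim follows from
$|\tp_t-p_t|\le k_\sigma|f_t^\top\Delta|\le k_\sigma\|\Delta\|_{M_t}w_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
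A pair $(s,a)$ with $s\in\cS_l$ has $1+|\cS_{l+1}|\le|\cS|$ entries, so there
are at most $|\cS|^2|\cA|$ entries in all. For each of them,
$\det M_t\le\det M_{t+1}\le(1+tF^2)^{n+m}$. By Lemma~\ref{lem:main}, Ville's
inequality and a union bound, with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
Q_t^i\le\Gamma_t
\quad\text{and}\quad
\sum_{u\le t}\mu_u^ih_u^i\le\Gamma_t
\qquad\text{for all $i$ and $t$.}
\end{equation}
We show that \eqref{eq:good} implies the regret bound.

By Lemma~\ref{lem:error}, every $p_t^i$ lies in its interval. Let $d_t^i$ be the
distance from $p_t^i$ to the corresponding entry of $(\hr_t,\hP_t)$. Then
$d_t^i\le2\rho_tw_t^i$ and $d_t^iw_t^i\le w_t^i$. Squaring and adding these
inequalities gives
\begin{equation}\label{eq:width}
(d_t^i)^2\le(1+4\rho_t^2)\,h_t^i .
\end{equation}

Let $\hv_t(s)\in[0,L]$ be the expected reward that $\pi_t$ collects from state
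$s$ onward in the MDP $(\hr_t,\hP_t)$. The true MDP is a candidate in Step~2, so
$v_t^*\le\hv_t(s_0)$. Write $\E_t$ for the expectation over a path
$(s_0,a_0,\dots,s_L)$ generated by $\pi_t$ and $P_{x_t}$. Telescoping, and then
using the Bellman equation for $\hv_t$,
\begin{align*}
v_t^*-v_t
&\le\E_t\sum_{l<L}\bigl(\hv_t(s_l)-\hv_t(s_{l+1})-r_{x_t}(s_l,a_l)\bigr)\\
&=\E_t\sum_{l<L}\Bigl((\hr_t-r_{x_t})(s_l,a_l)
+\sum_{s'}(\hP_t-P_{x_t})(s'|s_l,a_l)\,\hv_t(s')\Bigr)
\le L\sum_i\mu_t^id_t^i .
\end{align*}
Every path observes $\sum_{l<L}(1+|\cS_{l+1}|)\le2|\cS|$ entries, so
$\sum_i\mu_t^i\le2|\cS|$. By the Cauchy--Schwarz inequality, \eqref{eq:width}
and \eqref{eq:good},
\begin{align*}
\regret_T
&\le L\Bigl(\sum_{t\le T}\sum_i\mu_t^i\Bigr)^{1/2}
\Bigl(\sum_{t\le T}\sum_i\mu_t^i(d_t^i)^2\Bigr)^{1/2}\\
&\le L\sqrt{2|\cS|T}\,\sqrt{(1+4\rho_T^2)\,|\cS|^2|\cA|\,\Gamma_T}.\qedhere
\end{align*}
\end{proof}

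The next two remarks are not needed for the proof. They complete the comparison
with the original statement.

\begin{remark}[Compactness is no restriction]\label{rem:diameter}
Suppose only that Assumptions~\ref{ass:link}--\ref{ass:range} hold. After
projecting $\Theta$ onto the span of $\varphi(D)$, we may assume that this span
is $\real^n$. Choose a matrix $G$ with columns $g_1,\dots,g_n$ in the closure of
$\varphi(D)$ so as to maximize $|\det G|$; this is the barycentric spanner of
\citet{AK08}. Replace $\varphi$ by $G^{-1}\varphi$ and $\Theta$ by the closure
of $G^\top\Theta$. This changes neither the MDPs nor $c$. By Cramer's rule, the
new features have coordinates in $[-1,1]$. The $j$th coordinate $g_j^\top\theta$
of the new parameter ranges over an interval on which $\dot\sigma\ge c$, and
this interval has length at most $1/c$ because $0\le\sigma\le1$. After treating
$\psi$ and $\Lambda$ in the same way, we can take $F=\sqrt{n+m}$ and
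$B=\sqrt{n+m}/c$. In these coordinates
$\rho_t\le2(k_\sigma/c)\sqrt{\Gamma_t}$, so the only model constant left in the
bound is $k_\sigma/c$, which also appears in the original.
\end{remark}

\begin{remark}[The printed matrix]\label{rem:printed}
Suppose that the width for $(s,a,s')$ is computed from the matrix that counts
only the visits leading to $s'$. This matrix is at most $M_t$, so the intervals
widen and remain valid. Apply Lemma~\ref{lem:main} a second time, with zero
noise and with $o_t$ the indicator of the transition $(s,a,s')$. For the new
widths this gives $\sum_{u\le t}\mu_uh_u\le\Gamma_t/p_{\min}$, where $\mu_u$ is
still the probability of visiting $(s,a)$ and
$p_{\min}=\inf_{x\in D,\theta\in\Theta}\sigma(\varphi(x)^\top\theta)$.
The theorem therefore holds with probability $1-2\delta$ and an extra factor
$p_{\min}^{-1/2}$. Like $c$, the number $p_{\min}$ is a constant of the model.
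It is positive, because $\dot\sigma\ge c$ on the compact closure of the set of
arguments, while $\dot\sigma=0$ at any zero of $\sigma$. For the logistic link,
$p_{\min}\ge c$.
\end{remark}

\section{Extended dynamic programming}

Step~2 of Algorithm~\ref{alg:main} is solved by the method of \citet{JOA10} and
\citet{NGS12}, which we recall for completeness. Set $\hv_t=0$ on $\cS_L$ and
move backward through the layers. For each pair $(s,a)$, let $\hr_t(s,a)$ be the
right endpoint of its interval. To build $\hP_t(\cdot|s,a)$, give every
successor its left endpoint, and then hand out the remaining mass in decreasing
order of $\hv_t$, never exceeding a right endpoint. Let $\pi_t(s)$ maximize
$\hr_t(s,a)+\sum_{s'}\hP_t(s'|s,a)\hv_t(s')$ over $a$, and let $\hv_t(s)$ be the
maximum.

The greedy allocation maximizes the expected value of the next state, and
different pairs are constrained separately. By backward induction, $\hv_t(s)$ is
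therefore the largest value from $s$ over all policies and all candidate MDPs.
Each layer is sorted once, so the cost given the intervals is
$\OO(|\cS|^2|\cA|)$.

\section{Conclusions}

We have derived the regret bound of \citet{AN14} from one supermartingale. Their
proof imports a confidence bound from \citet{FCGS10}, the elliptical potential
lemma, and a perturbation bound for state distributions from \citet{NGS12}, and
it applies the Hoeffding--Azuma inequality twice. Here the Bellman equation
makes the perturbation bound unnecessary, and Lemmas~\ref{lem:main}
and~\ref{lem:error} do the work of all the others.

The closest later results are those of \citet{DLWB19} for the linear link and of
\citet{MT20} for multinomial generalized linear models. Both already improve the
dependence on $|\cS|$ and $|\cA|$ in their models, so our contribution is the
proof rather than the rate. \citet{MT20} derive confidence sets for an online
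Newton method, quote a linear bandit bound for the rewards, and then use a
further martingale bound and the potential lemma. \citet{FKQR21} and
\citet{LCCM23} treat general function classes by reduction to online estimation.
Their algorithms are different, and a guarantee for the estimation oracle has to
be proved separately.

The ingredients of Lemma~\ref{lem:main} are known. The recursion \eqref{eq:step}
goes back to \citet{LW82}, and \citet{DHK08} combine such a recursion with
Freedman's inequality. The supermartingale $e^{Q_t/2}/\sqrt{\det M_t}$ is
usually obtained by Gaussian mixing \citep{PKL04,APS11}, and \citet{Jan26}
verifies a Bennett-type analogue one step at a time. The compensating factor
$e^{\mu h}$ is the usual device for comparing visit counts with visit
probabilities, as in \citet{DLB17}. Up to constants, either half of
\eqref{eq:good} could be assembled from these tools and the potential lemma.
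What we have not seen elsewhere is that a higher power of the determinant
absorbs the compensator, so that a single one-step check gives both halves.
Lemma~\ref{lem:error} adapts the argument of \citet{FCGS10} to the constrained
estimator, which is used for instance by \citet{LYJ24}. The telescoping identity
is the standard value difference lemma \citep[see][]{DLB17}.

Without side information, Theorem~\ref{thm:main} is still a factor
$\sqrt{|\cS|}$ above the $\tO(L|\cS|\sqrt{|\cA|T})$ bound of \citet{JOA10}. In
our proof this factor comes from adding up a separate interval for each
successor state. A natural next step is a vector-valued form of
Lemma~\ref{lem:main}, used with one joint confidence set for each state-action
pair.

\end{document}
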